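# No Place to Hide: Sharp Limits on Preventing Leakage by Feature Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-wise feature selection often trains a *selector* together with a *predictor* that sees the input after unselected features have been replaced. Ellinson, Afshar and Cripps (2026) proved that this objective is ill-posed when the replacement is a fixed value and the data contain a switch feature. They proposed random replacement as a remedy. We show that the failure extends to arbitrary feature distributions and to every replacement strategy that changes the values it removes, including exact conditional resampling. For $M$ classes determined by the features and sparsity weight $\lambda$, every near-optimal selector retains $O(\log M+\log(1/\lambda))$ features on average, however many are important. Its misidentification rate therefore tends to one when the number of important features outgrows this bound. Both terms are necessary. We also find the sharp leading constant: every such strategy asymptotically lets the selector transmit $\log\frac{e}{e-1}\approx0.459$ nats per retained feature, and resampling independent features allows no more.

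## 1. Introduction and Context

An instance-wise explanation lists the features on which a prediction depends. Selector–predictor models learn these lists by rewarding accuracy and charging for each selected feature. The selector sees the whole input, so it can also compute the prediction itself and signal the answer through its choice of features. This is known as information leakage. We ask whether a suitable way of replacing unselected features can prevent it.

**Related Work.** L2X (Chen et al., 2018) and INVASE (Yoon et al., 2019) replace unselected features by a constant. Jethani et al. (2021) showed that the resulting mask can encode a class, a predictive distribution from a finite list, or a branch of a decision tree. Oosterhuis et al. (2024) and Puli et al. (2024) give formal definitions of leakage and encoding.

The closest result to ours is Theorem A.1 of Ellinson et al. (2026). It concerns a *switch feature*, which affects the response only through the cell of a partition that contains it. Under fixed-value ablation, they construct a pair that has lower training loss than the intended pair and omits this feature on its most probable cell.

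These constructions rely on the predictor being able to read the mask. A natural defence is to conceal it, by noisy imputation (Rong et al., 2022), multiple imputation (Senetaire et al., 2023), or the marginal resampling of Hide&Seek (Ellinson et al., 2026). The last paper argues that binary masks with conditional resampling rule out leakage altogether. Table 1 compares the earlier theorems with ours.

*Table 1. Results on leakage in jointly trained models.*

| | Jethani et al. | Ellinson et al. | This paper |
|---|---|---|---|
| Replacement | fixed value | fixed value | any that changes removed values |
| Condition on the data | finitely many outputs, or a tree | a switch feature | more than logarithmically many important features |
| Main conclusion | a leaking pair exists | a leaking pair beats the intended pair | misidentification bound for all near-minimizers |

**Information Leakage.** A concealed mask can still carry a message. Suppose that some symmetric, independent features are unrelated to a binary label. The selector keeps those that are positive when the label is $+1$, and those that are negative when it is $-1$. The rest are resampled. Each of these coordinates now has the sign of the label with probability $3/4$. A majority vote recovers the label with exponentially small error, without identifying which coordinates were kept.

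Our general construction replaces signs by random colourings of feature values. This device is used in steganography (Hopper et al., 2002) and in green-list watermarking (Kirchenbauer et al., 2023). Assigning many codewords to each message, and proving the converse one coordinate at a time, are ideas from Gel'fand and Pinsker (1980). Our constant is a capacity per unit cost in the sense of Verdú (1990). We give direct proofs, since our construction must handle dependent features, dependent replacements, and a message that is a function of the features.

**Contributions.**

1. We prove ill-posedness for general replacement strategies without assuming a switch feature, and bound the misidentification rate of every near-minimizer (Theorem 3.1 and Corollary 3.2).
2. We prove a matching converse, which identifies the least leakage per feature that a replacement strategy can guarantee (Theorem 3.3 and Corollary 3.4).
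3. We show that some condition on the number of important features is necessary under resampling (Theorem 3.5). Under fixed-value ablation, one important feature suffices (Proposition 3.6).
4. We give an example with eleven Gaussian features in which exact conditional resampling leaks (Section 4.1).

Section 2 defines the setting, Section 3 states the results and Section 4 gives examples. The proofs are in the appendices.

## 2. Problem Formulation

Let $X=(X_1,\dots,X_d)$ and $Y$ take values in standard Borel spaces. Write $p_x$ for the law of $Y$ given $X=x$, and $[d]=\{1,\dots,d\}$. Logarithms are natural and $0<\lambda\le1/2$.

**Selection Mechanism.** A selector is a measurable map $x\mapsto S(x)\subseteq[d]$. A predictor maps each modified input $z$ measurably to a distribution $q(z)$ on labels.

**Replacement Strategy.** A replacement strategy is a probability kernel $R(dz\mid x,S)$ under which $Z_i=x_i$ for all $i\in S$. It may depend on the data distribution and on all of $x$, but is fixed before the selector is chosen. Feature spaces may be enlarged to contain ablation symbols.

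For $0<\gamma\le1$, call $R$ **$\gamma$-effective** if, for almost every $x$ and all disjoint $S,T\subseteq[d]$, the number
$$|\{i\in T:Z_i\ne x_i\}|,\qquad Z\sim R(\cdot\mid x,S),$$
stochastically dominates $\mathrm{Bin}(|T|,\gamma)$. Thus $1$-effective simply means that removed values change. Three cases are of particular interest.

- Ablation to a symbol $*$ outside the support is $1$-effective.
- If $X$ has a Lebesgue density, every strategy that depends on $x$ only through $x_S$ is $1$-effective. Indeed, for fixed $S$ and $i\notin S$, the law of $X_i$ given $(X_S,Z)$ has no atoms. This covers zero, mean, marginal, conditional and generative imputation.
- For any feature distribution, replacement from the product of the marginals is $\gamma$-effective if no marginal has an atom of mass above $1-\gamma$.

### 2.1 Optimization

Training minimizes the proxy loss
$$
\ell_{\mathbb Z}(S,q)=\mathcal D(S,q)+\lambda\,\mathbb E|S(X)|,
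\qquad
\mathcal D(S,q)=\mathbb E\,\mathrm{KL}(p_X\,\|\,q(Z)),
$$
where $Z\sim R(\cdot\mid X,S(X))$. A *near-minimizer* is a pair whose loss is within $\lambda$ of the infimum.

For a fixed set $T$, let $p_{x,T}$ be the law of $Y$ given $X_T=x_T$. The intended loss is
$$
\ell_{\mathbb X}(S)=\mathbb E\big[\mathrm{KL}(p_X\,\|\,p_{X,S(X)})+\lambda|S(X)|\big].
$$
Fix a minimizer $S^*$ and call its selections the *important* features. The proxy is *ill-posed* if no pair $(S^*,q)$ minimizes $\ell_{\mathbb Z}$. Assuming $s^*:=\mathbb E|S^*(X)|>0$, define the misidentification rate
$$
\mathrm{MR}(S)=\frac{\mathbb E|S^*(X)\setminus S(X)|}{s^*}.
$$

## 3. Main Results

The central constant is
$$
c_\gamma=\log\frac{e}{e-\gamma}.
$$

### 3.1 Leakage under Every Replacement Strategy

Suppose there are a distribution $q_0$ and a finite $\Lambda$ with $\mathrm{KL}(p_x\|q_0)\le\Lambda$ for all $x$. For $C$ classes this always holds, with $q_0$ uniform and $\Lambda=\log C$. Choose any label distributions $q_1,\dots,q_M$ and put
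$$
\Delta=\mathbb E\min_{w\in[M]}\mathrm{KL}(p_X\|q_w),\qquad
L=\log\Big(\frac8\lambda\Big(\Lambda+\log\frac4\lambda\Big)\Big),\qquad
K=\frac{(\sqrt{\log M}+4\sqrt L)^2}{c_\gamma}.
$$

**Theorem 3.1.** *Let $X$ have any distribution and let $R$ be any $\gamma$-effective strategy. For every set $N$ of $n\ge16K$ features, there is a pair $(S,q)$ such that, for all $x$,*
$$
S(x)\subseteq N,\qquad |S(x)|\le K+\frac{8K^2}{n}+1\le2K,
$$
*and $\mathcal D(S,q)\le\Delta+\lambda$. Moreover, for every $d$,*
$$
\inf\ell_{\mathbb Z}\le\Delta+16\lambda K.
$$

The set $N$ is arbitrary and may consist entirely of noise features. In the usual settings we can arrange $\Delta\le\lambda$ with the following values of $M$ (Appendix A.2).

| Response | Bound on $M$ | Resulting $K$ |
|---|---|---|
| $C$ classes, determined by $X$ | $C$ | $O(\gamma^{-1}\log(C/\lambda))$ |
| $C$ classes, arbitrary $p_x$ | $(e(3+1/\lambda))^C$ | $O(\gamma^{-1}C\log(1/\lambda))$ |
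| $p_x=\mathcal N(f(x),1)$, $f(x)\in[-B,B]$, $B\ge1$ | $\lceil B/\sqrt{2\lambda}\rceil$ | $O(\gamma^{-1}\log(B/\lambda))$ |

**Corollary 3.2 (Misidentification rate).** *In the setting of Theorem 3.1, suppose $\Delta\le\lambda$.*

*(a) If $s^*>16K+1$, the proxy is ill-posed.*

*(b) Every near-minimizer satisfies*
$$
\mathbb E|S(X)|\le16K+2,\qquad \mathrm{MR}(S)\ge1-\frac{16K+2}{s^*}.
$$

*(c) If $s^*>2K+2$ and at least $16K$ features are never important, some pair with $\mathrm{MR}(S)=1$ has strictly lower proxy loss than every pair $(S^*,q)$.*

*Proof.* Every pair satisfies $\ell_{\mathbb Z}(S,q)\ge\lambda\mathbb E|S(X)|$, while $\inf\ell_{\mathbb Z}\le\lambda(16K+1)$. This gives (a) and (b). For (c), take $N$ to be the features that are never important. Theorem 3.1 gives a pair with loss at most $\lambda(2K+2)<\lambda s^*$. $\square$

**Remark.** The proof does not use the optimality of $S^*$, so it applies to any ground-truth definition of importance. It also covers the continuous masks $m\in[0,1]^d$ of Hide&Seek with penalty $\lambda\|m\|_1$. Binary masks remain feasible there, so every near-minimizer has $\mathbb E\|m\|_1\le16K+2$. On average, at most $32K+4$ features then pass the importance threshold $1/2$.

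### 3.2 The Sharp Leakage Rate

Let $\mu=\mu_1\otimes\dots\otimes\mu_d$. Define *$\gamma$-resampling* as follows. Each unselected coordinate is independently replaced by a fresh draw from $\mu_i$ with probability $\gamma$, and is otherwise unchanged. This strategy is $\gamma$-effective when the $\mu_i$ have no atoms. If $\gamma=1$ and $X\sim\mu$, it is both marginal and conditional resampling.

**Theorem 3.3.** *Let $(X,S)$ be any jointly distributed vector and subset, and let $Z$ be obtained by $\gamma$-resampling. Then*
$$
\mathrm{KL}(P_Z\|\mu)\le\mathrm{KL}(P_X\|\mu)+c_\gamma\mathbb E|S|. \tag{1}
$$
*Consequently, if $X\sim\mu$ is independent of a discrete variable $W$, and the resampling randomness is independent of $(X,S,W)$, then*
$$
I(W;Z)\le c_\gamma\mathbb E|S|. \tag{2}
$$

Thus independent noise features carry at most $c_\gamma$ nats per selection. The next result transfers this bound to the training objective, where the selector can also use informative features.

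**Corollary 3.4 (Optimality of the constant).** *Fix $\gamma$ and let $C\to\infty$, with $d=\lceil(\log C)^2\rceil$ and $\lambda=1/d$. Taking the supremum over all laws with $C$ classes determined by $X$, and all $\gamma$-effective strategies,*
$$
\sup\ \inf_{S,q}\ell_{\mathbb Z}(S,q)=(1+o(1))\,\lambda\,\frac{\log C}{c_\gamma}.
$$
*This value is asymptotically attained by $\gamma$-resampling on a law for which all $d$ features are important. On that law, every near-minimizer retains $(1+o(1))\log C/c_\gamma$ features on average.*

### 3.3 When Replacement Helps

The term $\log(1/\lambda)$ in $K$ is also necessary.

**Theorem 3.5.** *Let $X\sim\mathcal N(0,I_d)$ and $Y=\prod_i\operatorname{sign}(X_i)$, and use $1$-resampling. If $\lambda\le4^{-d}/(100d)$, then, up to null sets, $S\equiv[d]$ is the unique optimal selector for both $\ell_{\mathbb X}$ and $\ell_{\mathbb Z}$.*

Together with Corollary 3.2, this shows that for deterministic binary labels, the largest $s^*$ for which a $1$-effective strategy can be well-posed is $\Theta(\log(1/\lambda))$ as $\lambda\to0$. Fixed-value ablation fails much earlier.

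**Proposition 3.6.** *Use ablation to a symbol outside the support. Suppose the label set is finite, or $p_x$ is Gaussian with fixed variance. Every minimizer of $\ell_{\mathbb Z}$ selects the empty set with positive probability. Hence the proxy is ill-posed whenever almost every instance has an important feature.*

## 4. Examples

### 4.1 Conditional Resampling with Eleven Features

Take the law of Theorem 3.5 with $d=11$, exact conditional resampling, and $0.02\le\lambda\le0.06$. This range includes the final per-feature weight $0.3/11$ in the synthetic experiments of Ellinson et al. (2026).

Every proper subset of the features is independent of $Y$, and so has intended divergence $\log2>11\lambda$. Therefore $S^*\equiv[11]$, and its proxy loss is at least $11\lambda$.

Now select $\{i\le10:\operatorname{sign}(X_i)=Y\}$. This is a function of $X$ with expected size $5$. Given $Y$, the signs of $Z_1,\dots,Z_{10}$ are independent, and each equals $Y$ with probability $3/4$. The Bayes predictor based on these signs has
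$$
\mathcal D=\sum_{j=0}^{10}\binom{10}{j}\frac{3^j}{4^{10}}\log(1+3^{10-2j})=0.113\ldots
$$
Its total loss is below $0.12+5\lambda\le11\lambda$, so the proxy is ill-posed. The balanced switch feature $X_{11}$ is omitted on every instance.

### 4.2 A Linear Classifier

Let $X\sim\mathcal N(0,I_d)$, $Y=\operatorname{sign}(\sum_iX_i)$ and $\lambda=1/(10d)$. Selecting everything costs $1/10$. The intended loss is minimized pointwise, so $p_{x,S^*(x)}$ gives the true label probability at least $e^{-1/10}>\Phi(1)$, where $\Phi$ is the normal distribution function. It follows that
$$
|S^*(x)|\max_i|x_i|\ \ge\ \Big|\sum_{i\in S^*(x)}x_i\Big|\ \ge\ \sqrt{d-|S^*(x)|}.
$$
With probability at least $1/2$ we have $\max_i|X_i|\le\sqrt{2\log(4d)}$. Hence $s^*=\Omega(\sqrt{d/\log d})$, whereas $K=O(\log d)$. Under every $1$-effective strategy, every near-minimizer therefore has
$$
\mathrm{MR}(S)\ge1-O\big((\log d)^{3/2}/\sqrt d\big).
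$$

## 5. Conclusion

Replacing features can make leakage more expensive, but only up to a fixed price. Asymptotically, $1/c_\gamma$ retained features per nat always suffice, and resampling can force the selector to pay that much. Once an honest explanation costs more than a coded prediction, joint training rejects it.

Our results concern population losses over unrestricted function classes. They do not assert that gradient descent finds these codes, so they are compatible with the empirical benefits reported for random replacement. The dependence on $\log(1/\lambda)$ is sharp in order, but we have not determined its leading constant.

## Appendix A. On Feature Replacement and Information Leakage

### A.1 Sending a Message by Selection

**Lemma A.1.** *Let $R$ be $\gamma$-effective, let $w(x)\in[M]$ be measurable, and let $N$ contain $n$ features. Suppose $L\ge1$ and an integer $1\le k<n$ satisfy*
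$$
c_\gamma k(1-2k/n)-2\sqrt{c_\gamma kL}\ge\log M+4L. \tag{3}
$$
*Then there are a selector with $S(x)\subseteq N$ and $|S(x)|\le k$, and a decoder $\hat w$, such that*
$$\mathbb P(\hat w(Z)\ne w(X))\le4e^{-L}.$$

*Proof.* Write $c=c_\gamma$, $a=1/(e-\gamma)$ and $b=\gamma a$. Then
$$
b\le a<0.6,\qquad (1+b)/a=e,\qquad c=\log(1+b)\ge b/2.
$$
Define $\theta$ by $\theta/(1-\theta)=ak/(n-k)$, so that $\theta\le k/n$. Put
$$
\pi_t=\mathbb P(\mathrm{Bin}(n,\theta)=t),\qquad J=\lceil L/\pi_k\rceil,
$$
$$
m=(n-k)\gamma\theta=bk(1-\theta),\qquad u=\max\{0,\lfloor m-\sqrt{2mL}\rfloor\}.
$$

*Partitions.* Each feature space has a nested sequence of finite measurable partitions that separates points. Call $(x,z)$ *unresolved* if, for some $i$, the values $x_i$ and $z_i$ differ but lie in the same cell. By dominated convergence, sufficiently fine partitions satisfy
$$
\sum_{T\subseteq[d]}\int R(\{z:(x,z)\text{ is unresolved}\}\mid x,T)\,P_X(dx)\le e^{-L}. \tag{4}
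$$
Fix such partitions. Because (4) sums over all $T$, it bounds the probability of an unresolved pair under any selector.

*The code.* For each $(v,j)\in[M]\times[J]$, colour every cell of every feature in $N$ green with probability $\theta$. All these choices are independent of one another and of $X$. Let $G_{v,j}(z)$ count the coordinates $i\in N$ for which $z_i$ is green in colouring $(v,j)$.

Given $x$, the selector finds the first $j$ with $G_{w(x),j}(x)=k$ and retains those $k$ green coordinates. If there is no such $j$, it retains nothing. The decoder *flags* $v$ if $G_{v,j}(Z)\ge k+u$ for some $j$. It returns the first flagged message, or $1$ if there is none.

We bound three errors, averaging also over the colourings. Condition on $X=x$, and reveal only the colours of the cells containing the $x_i$ in the colourings $(w(x),j)$, $j\in[J]$. These determine $S$. The law of $Z$ depends on the colourings only through $S$. Hence all unrevealed colours remain independent $\mathrm{Bernoulli}(\theta)$ variables after we also condition on $Z$.

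*(i) The selector finds no $j$.* This has probability $(1-\pi_k)^J\le e^{-L}$.

*(ii) The selector finds $j$, but $w(x)$ is not flagged.* The $k$ retained coordinates stay green. Let $A$ be the number of coordinates in $N\setminus S$ whose values change. Unless $(x,Z)$ is unresolved, each of these lands in a cell of unrevealed colour. Together they contribute $\mathrm{Bin}(A,\theta)$ further green coordinates.

The function $t\mapsto\mathbb P(\mathrm{Bin}(t,\theta)<u)$ is nonincreasing. Given $x$ and the revealed colours, $A$ dominates $\mathrm{Bin}(n-k,\gamma)$. By (4), the probability of this error is therefore at most
$$
e^{-L}+\mathbb P(\mathrm{Bin}(n-k,\gamma\theta)<u)\le2e^{-L}.
$$
The last step is trivial if $u=0$. Otherwise it follows from the Chernoff bound $\mathbb P(B\le m-t)\le e^{-t^2/(2m)}$ for a binomial variable $B$ of mean $m$.

*(iii) Another message is flagged.* For $v\ne w(x)$, each $G_{v,j}(Z)$ has law $\mathrm{Bin}(n,\theta)$. For $k\le t\le n$,
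$$
\frac{\pi_{t+1}}{\pi_t}=\frac{n-t}{t+1}\cdot\frac{\theta}{1-\theta}\le\frac{ak}{t+1}\le a.
$$
Summing a geometric series gives
$$
\sum_{t\ge k+u}\pi_t\le3\pi_k\prod_{t=1}^u\frac{ak}{k+t}.
$$
The function $h(s)=\log((1+s)/a)$ is increasing and at most $1$ on $[0,b]$. Also
$$
\int_0^bh(s)\,ds=\log(1+b)+b\Big(\log\frac{1+b}{a}-1\Big)=c.
$$
Since $u\le bk$,
$$
\sum_{t=1}^uh(t/k)\ge k\int_0^{u/k}h(s)\,ds\ge ck-(bk-u).
$$
Furthermore,
$$
bk-u\le bk\theta+\sqrt{2bkL}+1\le2ck^2/n+2\sqrt{ckL}+1.
$$
By (3), the product above is at most $e^{1-4L}/M$. As $J\pi_k\le L+1$, a union bound over fewer than $MJ$ colourings bounds this error by
$$
3e(L+1)e^{-4L}\le e^{-L}.
$$

Outside these three events, decoding is correct. The average error is at most $4e^{-L}$, so some fixed choice of colourings attains this bound. $\square$

### A.2 Proof of Theorem 3.1

Note that $L\ge1$ and $K>2$. Let $\kappa=K+8K^2/n$ and $k=\lceil\kappa\rceil$. Since $n\ge16K$, we have $\kappa\le3K/2$ and $k\le\kappa+1\le2K\le n/8$. The function $t(1-2t/n)$ increases on $[0,n/4]$, so
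$$
y:=c_\gamma k(1-2k/n)\ge c_\gamma\Big(K+\frac{8K^2}{n}-\frac{9K^2}{2n}\Big)\ge(\sqrt{\log M}+4\sqrt L)^2.
$$
Also $c_\gamma k\le4y/3$. The left side of (3) is thus at least
$$
\sqrt y(\sqrt y-3\sqrt L)\ge(\sqrt{\log M}+4\sqrt L)(\sqrt{\log M}+\sqrt L)\ge\log M+4L.
$$

Apply Lemma A.1 with $w(x)$ the first index minimizing $\mathrm{KL}(p_x\|q_w)$, and set
$$
q(z)=(1-\lambda/4)\,q_{\hat w(z)}+(\lambda/4)\,q_0.
$$
If $q\ge tq'$ as measures, then $\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|q')+\log(1/t)$. When decoding succeeds, the divergence is therefore at most $\mathrm{KL}(p_x\|q_{w(x)})+\lambda/2$. In all cases it is at most $\Lambda+\log(4/\lambda)$. Hence
$$
\mathcal D(S,q)\le\Delta+\lambda/2+4e^{-L}\big(\Lambda+\log(4/\lambda)\big)=\Delta+\lambda.
$$

If $d\ge16K$, taking $N=[d]$ gives loss at most $\Delta+\lambda(2K+1)\le\Delta+16\lambda K$. If $d<16K$, selecting everything and predicting $p_x$ costs $\lambda d<16\lambda K$. $\square$

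**The values of $M$ in Section 3.1.** For deterministic labels, use the $C$ point masses.

For general classification, let $t=\lceil C/\lambda\rceil$ and normalize the vector $(\lceil t\,p_x(y)\rceil)_y$. The resulting distribution is at least $tp_x/(t+C)$, so its divergence is at most $C/t\le\lambda$. The unnormalized vectors have nonnegative integer entries with sum at most $t+C$. Their number is at most $\binom{t+2C}{C}\le(e(3+1/\lambda))^C$.

For regression, cover $[-B,B]$ by intervals of radius $\sqrt{2\lambda}$ and use their centres as means. Take $q_0=\mathcal N(0,1)$ and $\Lambda=B^2/2$.

### A.3 Comparison to Ellinson et al. (2026)

Their Theorem A.1 assumes fixed-value ablation and a switch feature that the intended selector always retains. Proposition 3.6 removes the switch assumption for classification and Gaussian regression. Corollary 3.2 also removes the restriction to fixed values, under a condition on $s^*$ whose order cannot be improved for deterministic labels.

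Their Corollary A.2 exhibits one improving pair, which omits a balanced binary switch half of the time. Corollary 3.2(b) applies to every near-minimizer, and part (c) gives an improving pair that omits all important features on all instances.

Their argument against leakage under conditional resampling uses the identity
$$
p(Z)=p(X_S)\,p(\hat X_{\bar S}\mid X_S)=p(X).
$$
This is valid for a fixed set $S$. When the selector chooses the set, the retained values on the event $\{S(X)=T\}$ have the law of $X_T$ *conditioned on that event*, and the identity can fail. They note this obstacle for knockoffs. Section 4.1 shows that it also affects exact conditional resampling.

## Appendix B. Limits on Leakage under Resampling

### B.1 Proof of Theorem 3.3

*A scalar inequality.* Let $\varphi(t)=t\log t-t+1$, which is convex and nonnegative, with $\varphi(1)=0$. We claim that, for $0\le\sigma\le\rho$,
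$$
\varphi\big((1-\gamma)\rho+\gamma\sigma+\gamma\big)\le\varphi(\rho)+c_\gamma\sigma. \tag{5}
$$
By convexity in $\sigma$, it suffices to check the endpoints. At $\sigma=0$, the left side is at most $(1-\gamma)\varphi(\rho)$. At $\sigma=\rho$, the log-sum inequality gives
$$
(\rho+\gamma)\log(\rho+\gamma)
\le\rho\log\frac{\rho}{1-\gamma/e}+\gamma\log\frac{\gamma}{\gamma/e}
=\rho\log\rho+c_\gamma\rho+\gamma,
$$
which is (5).

*One coordinate.* Let $d=1$ and assume $\mathrm{KL}(P_X\|\mu)<\infty$. Let $r$ and $s$ be the $\mu$-densities of $P_X$ and $\mathbb P(X\in\cdot\,,S=\{1\})$, so that $0\le s\le r$. Put $t=\mathbb P(S=\varnothing)$. If $t=0$, then $Z=X$ and there is nothing to prove. Otherwise $Z$ has density
$$
f=(1-\gamma)r+\gamma s+\gamma t.
$$
Taking $\rho=r/t$ and $\sigma=s/t$ in (5) yields
$$t\varphi(f/t)\le t\varphi(r/t)+c_\gamma s.$$
Every probability density $g$ satisfies
$$
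\int t\varphi(g/t)\,d\mu=\int g\log g\,d\mu-\log t-1+t.
$$
Integrating the inequality therefore proves (1) for $d=1$.

*Several coordinates.* Again assume $\mathrm{KL}(P_X\|\mu)<\infty$, and let
$$H^i=(Z_1,\dots,Z_i,X_{i+1},\dots,X_d).$$
The vectors $H^{i-1}$ and $H^i$ share the coordinates $V=(Z_{<i},X_{>i})$. The resampling randomness at coordinate $i$ is independent of $(V,X_i,S)$. Apply the one-coordinate result conditionally on $V$, average, and add $\mathrm{KL}(P_V\|\bigotimes_{j\ne i}\mu_j)$ to both sides. The chain rule gives
$$
\mathrm{KL}(P_{H^i}\|\mu)\le\mathrm{KL}(P_{H^{i-1}}\|\mu)+c_\gamma\mathbb P(i\in S).
$$
Summing over $i$ proves (1).

For (2), apply (1) conditionally on $W$ and use $I(W;Z)\le\mathbb E\,\mathrm{KL}(P_{Z\mid W}\|\mu)$. $\square$

**Remark.** Both bounds remain valid if some fixed coordinates are never replaced, because the corresponding steps have $H^i=H^{i-1}$.

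### B.2 Proof of Corollary 3.4

Take $M=C$, $\Delta=0$ and $\Lambda=\log C$. Then $L=O(\log\log C)$ and $K=(1+o(1))\log C/c_\gamma=o(d)$. Theorem 3.1 with $N=[d]$ gives, uniformly over laws and strategies,
$$
\inf\ell_{\mathbb Z}\le\lambda\Big(K+\frac{8K^2}{d}+2\Big)=(1+o(1))\,\lambda\,\frac{\log C}{c_\gamma}. \tag{6}
$$

For the lower bound, let $\mu$ be uniform on $[0,1)^d$, let $X\sim\mu$, and set
$$
Y=\Big\lfloor C\cdot\operatorname{frac}\Big(\sum_iX_i\Big)\Big\rfloor.
$$
The label is uniform and independent of every proper subset of the features. Since $\lambda d=1<\log C$ for large $C$, we have $S^*\equiv[d]$.

Fix a pair $(S,q)$ and write $k=\mathbb E|S(X)|$. Generate $\gamma$-resampling by marking each coordinate independently with probability $\gamma$, and replacing those that are marked and unselected. Choose an independent uniform starting index $U$. Let $F$ be the first marked index in cyclic order from $U$, with $F=0$ if there is none. Then $(U,F)$ is independent of $X$. Moreover $\mathbb P(F=0)=(1-\gamma)^d$, and $\mathbb P(F=j)\le1/d$ for each $j\in[d]$ by symmetry.

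Condition on $U$ and on $F=j\ne0$. The coordinates scanned before $j$ are unmarked, and the unscanned marks remain independent. Since $X_{-j}$ is independent of $Y$, inequality (2) and the preceding remark give
$$
I(Y;Z_{-j})\le c_\gamma k.
$$
Let $B=\mathbf1\{j\in S(X)\}$. When $B=0$, the value $Z_j$ is a fresh independent draw. Thus
$$
I(Y;Z_j\mid Z_{-j})\le H(B)+I(Y;Z_j\mid Z_{-j},B)\le\log2+\mathbb P(j\in S(X))\log C.
$$
When $F=0$, we use the trivial bound $\log C$. Averaging gives
$$
I(Y;Z)\le I(Y;Z\mid U,F)\le c_\gamma k+\log2+\Big(\frac kd+(1-\gamma)^d\Big)\log C.
$$
The label is determined by $X$, so $\mathcal D(S,q)\ge H(Y\mid Z)$. Therefore
$$
\mathcal D(S,q)\ge\big(1-(1-\gamma)^d\big)\log C-\log2-\Big(c_\gamma+\frac{\log C}{d}\Big)k. \tag{7}
$$

For a near-minimizer, (6) implies $\mathcal D=o(1)$ and $k\le(1+o(1))\log C/c_\gamma$. Inequality (7) then gives $k\ge(1-o(1))\log C/c_\gamma$. Finally, $\inf\ell_{\mathbb Z}\ge\lambda k-\lambda$, which matches (6). $\square$

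## Appendix C. Small Sparsity Weights and Fixed-Value Ablation

### C.1 Proof of Theorem 3.5

Every proper subset has intended divergence $\log2>\lambda d$. This proves the claim for $\ell_{\mathbb X}$. Selecting everything also attains proxy loss $\lambda d$. We show that any pair with $\alpha:=\mathbb P(S(X)\ne[d])>0$ has greater proxy loss.

Let $\mu=\mathcal N(0,I_d)$, let $y(x)$ be the label of $x$, and let $g(z)$ be a most probable label under $q(z)$. For an independent $X'\sim\mu$, define
$$
\beta=\mu(g\ne y),\qquad
e_T(x)=\mathbb P\big(g(x_T,X'_{\bar T})\ne y(x)\big),\qquad
\varepsilon=\mathbb E\,e_{S(X)}(X).
$$
A wrong value of $g$ costs at least $\log2$, so $\mathcal D\ge\varepsilon\log2$.

For $T\ne[d]$, let $A_T$ be the set of $x$ for which $g(x_T,X'_{\bar T})$ takes one of its two values with probability at least $3/4$. Membership in $A_T$ depends only on $x_T$. Given $x_T$, the true label is balanced. On $A_T$, the conditional probability of $g\ne y$ is therefore at least $1/4$, and hence
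$$
\mu(A_T)\le4\beta. \tag{8}
$$

Put $\tau=2^{-d}/8$. Suppose $g(x)\ne y(x)$ and $e_T(x)\le\tau$. Then $T\ne[d]$, $x\in A_T$, and $g(x)$ is the minority value of $g$ given $x_T$, with conditional probability at most $\tau$. For each $T$, such points have measure at most $\tau\mu(A_T)\le4\tau\beta$. Their union over $T$ has measure at most $\beta/2$. On the rest of $\{g\ne y\}$, every $e_T$ exceeds $\tau$. Thus
$$
\varepsilon\ge\tau\beta/2. \tag{9}
$$

If $S(x)\ne[d]$, then either $x\in A_{S(x)}$ or $e_{S(x)}(x)>1/4$. By (8), Markov's inequality and (9),
$$
\alpha\le2^{d+2}\beta+4\varepsilon\le(64\cdot4^d+4)\varepsilon\le65\cdot4^d\varepsilon.
$$
Since $\mathbb E|S(X)|\ge d(1-\alpha)$ and $(\log2)/65>1/100$,
$$
\ell_{\mathbb Z}(S,q)-\lambda d\ge\alpha\Big(\frac{\log2}{65\cdot4^d}-\lambda d\Big)>0.\qquad\square
$$

### C.2 Proof of Proposition 3.6

In either setting, countably many sets of the form $\{p:\mathrm{KL}(p\|q')<\lambda\}$ cover all possible $p_x$. It suffices to use positive rational probability vectors, or Gaussians with rational means. Hence, for some $q'$, the set
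$$B=\{x:\mathrm{KL}(p_x\|q')<\lambda\}$$
has positive probability.

Suppose a minimizer has $S(X)\ne\varnothing$ almost surely. Its loss is at most $\lambda d$, and it almost never produces the input $(*,\dots,*)$. Change the prediction at this input to $q'$, and change the selection to $\varnothing$ on $B$. The loss outside $B$ is unchanged. On $B$, it falls from at least $\lambda$ to less than $\lambda$, contradicting optimality. $\square$
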